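# The Multiplicative Quasi-Instrumental Variable Model with a Surrogate Instrument: Identification Limits and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative quasi-instrumental variable (MQIV) model of Liu, Park, Richardson and Tchetgen Tchetgen (2026) identifies the average treatment effect on the treated (ATT) from a binary instrument that may affect the outcome directly. We determine how far this result extends when the instrument is recorded through a nondifferentially misclassified binary surrogate, an error that is harmless for a valid instrument. The ATT is then no longer identified, even if the direct effect leaves the outcome variance unchanged. If it also leaves the third central moment unchanged, the ATT is identified in closed form.

Our main result is the minimax rate under this last condition, with bounds on overlap, instrument strength and outcome moments. Let $N$ be the sample size. Let $\epsilon$ bound the misclassification probabilities, which may depend on covariates, and let $r\in[N^{-1/2},1]$ bound the $L_2$ error of black-box nuisance estimates. The rate is

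$$\eta+\epsilon^{2/3}\eta^{1/3}+\epsilon^{3/2}r^{1/2},\qquad \eta=N^{-1/2}+r^2 .$$

A truncated debiased estimator tuned to these bounds attains it. No estimator has a better rate, even if all units with the same covariates share the same direct effect. For fixed $\epsilon>0$, the usual rate $N^{-1/2}+r^2$ therefore becomes $N^{-1/6}+r^{1/2}$.

## 1 Introduction

An instrumental variable (IV) point identifies a treatment effect only with the help of a further restriction. Familiar choices are homogeneity of the effect among the treated (Robins, 1994), monotone treatment uptake (Angrist, Imbens and Rubin, 1996), and the absence of certain additive interactions (Wang and Tchetgen Tchetgen, 2018). Hernán and Robins (2006) and Liu et al. (2025) instead let the instrument and the hidden confounder act multiplicatively on the probability of treatment.

Liu et al. (2026) recently found that the multiplicative model can dispense with the exclusion restriction. Among the treated, the instrument is independent of the confounder, so the treated reveal its direct effect. Removing that effect from the Wald ratio identifies the ATT. Their estimator is root-$N$ consistent when the nuisance functions are learned at rate $o(N^{-1/4})$. Thus giving up exclusion appears to cost only some variance.

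This conclusion presumes that the recorded instrument is the one that acts on treatment and outcome. Hernán and Robins (2006) stressed that it is often only a *surrogate*: a previous prescription stands in for a physician's preference, or a genetic marker for a causal variant. For a valid binary instrument the distinction does not matter, because nondifferential error cancels from the Wald ratio (Jiang and Ding, 2020; see also Chalak, 2017). To our knowledge, the corresponding question for a quasi-instrument has not been studied.

Two lines of work bear on it. Chen, Hu and Lewbel (2008) and DiTraglia and García-Jimeno (2019) use moments up to order three to identify the effect of a misclassified binary regressor. The latter note that identification weakens when that effect is small, as it does in finite mixtures with nearby components (Heinrich and Kahn, 2018; Wu and Yang, 2020). Separately, Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) prove that first-order debiasing is optimal for many regular functionals when only the accuracy of the nuisance estimates is known. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine this theory by separating approximation error from stochastic error.

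In this paper, we settle identification and the minimax rate for the MQIV model with a binary surrogate. We show that the direct effect must be stable in three moments, since two do not suffice, and that no such stability helps if the latent instrument has a third level. We then prove matching lower and upper bounds, jointly in the sample size, the nuisance error and the amount of misclassification. Under our boundedness conditions, a uniform root-$N$ rate is possible if and only if $r=O(N^{-1/4})$ and $\epsilon=O(N^{-1/2})$. For any fixed $\epsilon>0$, nuisance estimates of accuracy $N^{-1/4}$ yield only the rate $N^{-1/8}$. This loss is the price of dropping exclusion: it disappears when the instrument is known to be valid.

## 2 Framework and Identification

### 2.1 Causal Structure and Notation

The data are $N$ independent copies of $O=(Y,A,Z,X)$, with a real outcome $Y$, a binary treatment $A$, a binary surrogate $Z$ and covariates $X$. The binary quasi-instrument $V$ and the confounder $U$ are unobserved. The potential outcomes $Y^{a,v}$ have finite third moments, and $Y=Y^{A,V}$. The targets are

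$$\psi=E(Y^{1,V}-Y^{0,V}\mid A=1),\qquad \psi(X)=E(Y^{1,V}-Y^{0,V}\mid A=1,X).$$

**Assumption 1 (Independence and Latent Exchangeability).** $V\perp U\mid X$, and $Y^{a,v}\perp (A,V)\mid U,X$ for all $a,v$.

**Assumption 2 (Multiplicative Treatment Model).** $\Pr(A=1\mid V=v,U,X)=q_v(X)\,h(U,X)\in(0,1)$, normalized so that $E\{h(U,X)\mid X\}=1$.

The following are functions of $X$, and we usually suppress the argument:

$$\pi_z=\Pr(Z=z\mid X),\quad p_z=\Pr(A=1\mid Z=z,X),\quad \rho=\Pr(A=1\mid X),$$

$$e_z=E(Y\mid Z=z,X),\quad s_z=\Pr(V=1\mid Z=z,X),\quad \lambda_1=\frac{p_1+p_0}{2p_0p_1},\quad \lambda_2=\frac{p_1-p_0}{2p_0p_1}.$$

Compare the law of $Y$ given $(A=1,Z=1,X)$ with its law given $(A=1,Z=0,X)$. Let $\phi$, $d_2$ and $d_3$ be the differences in mean, variance and third central moment. The standard and modified Wald ratios are

$$\delta=\frac{e_1-e_0}{p_1-p_0},\qquad \delta^*=\delta-\frac{\phi}{p_1-p_0}.$$

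We write $\mathbb P_N$ for the sample mean and $|\cdot|$ for the Euclidean norm.

### 2.2 The Direct Effect and the Surrogate

**Assumption 3 (Stable Direct Effect of Order $k$).** For $k\in\{1,2,3\}$, there is a function $\beta$ such that

$$E[\{Y^{a,1}-\beta(X)\}^j\mid U,X]=E\{(Y^{a,0})^j\mid U,X\},\qquad a=0,1,\quad 1\le j\le k.$$

For $k=\infty$, we require $Y^{a,1}=Y^{a,0}+\beta(X)$ almost surely for $a=0,1$.

Order one is the condition of Liu et al. (2026). The order $k=\infty$ is the strongest version, and so the most demanding one for a lower bound. No order restricts how the treatment effect varies with $U$.

**Assumption 4 (Relevant Nondifferential Surrogate).** $Z\perp(Y,A)\mid V,X$, and $p_1(X)\neq p_0(X)$ almost surely.

This assumption implies $s_1\ne s_0$. We label the two values of $V$ so that $s_1>s_0$. Given $X$, the causal diagram has the paths $V\to A\to Y$, $V\to Y$ and $A\leftarrow U\to Y$ of the MQIV model, together with $V\to Z$.

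### 2.3 Comparison with Related Models

**The MQIV model.** With $Z=V$ and $k=1$, Liu et al. (2026) prove that $\psi(X)=\delta^*(X)$. Their independence conditions imply Assumption 1. All our counterexamples are structural equation models with independent errors, so they satisfy those stronger conditions for $V$ as well.

**A surrogate for a valid instrument.** If $\beta=0$, then $\psi(X)=\delta(X)=\delta^*(X)$ for any misclassification probabilities.

**A misclassified regressor.** Among the treated, $V$ is a misclassified regressor with coefficient $\beta$. The idea of recovering such a coefficient from three moments is due to Chen et al. (2008) and DiTraglia and García-Jimeno (2019). Here it must be combined with the latent first stage $q_1-q_0$. Methods based on a second measurement or proxy (Mahajan, 2006; Zhou and Tchetgen Tchetgen, 2024) need data that we do not assume.

### 2.4 The Identification Result and Its Limits

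**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

**(1)** *For every order $k$,*

$$\psi(X)=\delta-\frac{\phi}{p_1-p_0}\cdot\frac{p_0p_1}{q_0q_1}.\tag{1}$$

**(2)** *If $k\ge3$, then $\psi(X)=\delta^*$ where $\phi=0$, and elsewhere*

$$\psi(X)=\delta^*+\lambda_1\frac{d_2}{\phi}+\lambda_2\frac{d_2^2-\phi\, d_3}{\phi^3}.\tag{2}$$

*Hence $\psi=E\{\psi(X)\mid A=1\}$ is identified.*

By (1), the modified Wald ratio corrects in the right direction, but its correction is off by the unobserved factor $q_0q_1/(p_0p_1)$. The reason is that conditioning on treatment changes how well $Z$ predicts $V$. Formula (2) recovers the missing factor from the variance and skewness of the treated outcomes. The next theorem shows that it needs both the third moment and a binary $V$.

**Theorem 2.**

**(1)** *For every $\epsilon>0$, there are two models satisfying Assumptions 1–4 with $k=2$ and $\Pr(V\ne Z\mid Z)\le\epsilon$ that have the same observed law and ATTs of opposite signs.*

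**(2)** *Let $V$ take three values in Assumptions 1, 2 and 4. Then the ATT is not identified, even if $Y^{a,v}=Y^{a,0}+\beta_v$ for constants $\beta_v$ and $Z$ is a function of $V$.*

Part (2) concerns coarsened instruments. One example is the same-sex indicator used by Liu et al. (2026), which pools families with two boys and families with two girls.

## 3 A Minimax Optimal Estimator

### 3.1 Minimax Lower Bound

Let $X$ take values in $[0,1]^d$ with $d\ge1$. Fix $\kappa\in(0,1/4]$ and $M\ge3000$. These ranges only ensure that the model contains our examples.

**Assumption 5 (Boundedness).** Almost surely, $\pi_z\ge\kappa$, $q_v\ge\kappa$, $|p_1-p_0|\ge\kappa$ and $E(Y^6\mid X)\le M$.

**Assumption 6 (Amount of Misclassification).** $\Pr(V\neq Z\mid Z,X)\le\epsilon$ almost surely.

The case $\epsilon=0$ is the original MQIV setting, and $\epsilon=1$ imposes no restriction. Every quantity in (2) is a function of the regression $\mu(X)=E(W\mid X)$, where

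$$W=\big(\mathbb I(Z=z)\,(1,\;Y,\;A,\;AY,\;AY^2,\;AY^3)\big)_{z=0,1}\in\mathbb R^{12}.$$

As in Balakrishnan et al. (2023), the analyst holds an estimate $\hat\mu$ trained on separate data, which we treat as fixed.

**Assumption 7 (Nuisance Accuracy).** $E|\hat\mu(X)-\mu(X)|^2\le r^2$.

Let $\mathcal P_k(\hat\mu,r,\epsilon)$ be the set of models satisfying Assumptions 1–7 with order $k$. The minimax risk is

$$R_k=\sup_{\hat\mu}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P_k(\hat\mu,r,\epsilon)}E_P|\hat\psi-\psi|,$$

where $\hat\psi$ may use the sample, $\hat\mu$ and all the constants. Put $\eta=N^{-1/2}+r^2$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $N\ge1$, $r\in[N^{-1/2},1]$ and $\epsilon\in[0,1]$,*

$$R_1\ge R_2\ge c\,(\eta+\epsilon),\qquad R_3\ge R_\infty\ge c\,\big(\eta+\epsilon^{2/3}\eta^{1/3}+\epsilon^{3/2}r^{1/2}\big).$$

Formula (2) suggests where the exponents come from. Its two correction terms have size at most of order $\epsilon|\phi|$. An error $\eta$ in $d_3$ moves them by $\eta/\phi^2$, and the two sizes agree when $|\phi|^3=\eta/\epsilon$. Undetected variation of size $r$ in $d_2(X)$ moves their average by $r^2/|\phi|^3$. Such variation is possible only when $\epsilon\phi^2$ is at least of order $r$, which gives the last term. The hardest cases are therefore mild violations of exclusion.

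### 3.2 Truncated Debiased Estimator

We now regard $\pi_z,p_z,\phi$ and the other observed-data quantities as functions of a vector $m\in\mathbb R^{12}$, through the formulas that express them in terms of $\mu(X)$. Define

$$\Psi_0(m)=\rho\,\delta^*,\qquad \Psi_1(m)=\rho\Big(\lambda_1\frac{d_2}{\phi}+\lambda_2\frac{d_2^2-\phi d_3}{\phi^3}\Big),$$

with $\Psi_1=0$ when $\phi=0$. Also define the compact sets

$$\mathcal K=\{m:\ |m|^2\le6M,\ \pi_0+\pi_1=1,\ \pi_z\ge\kappa,\ p_z\ge\kappa,\ |p_1-p_0|\ge\kappa\},$$

$$\mathcal K_\epsilon=\{m\in\mathcal K:\ |d_2|\le5\kappa^{-4}\epsilon\phi^2,\ \ |d_3|\le5\kappa^{-4}\epsilon|\phi|^3\}.$$

Fix a threshold $\tau\in(0,\infty]$.

(*Step 1: Projection*): Let $\tilde\mu(x)$ be a measurably chosen nearest point to $\hat\mu(x)$ in $\mathcal K_\epsilon$. When $\tau=\infty$, use $\mathcal K$ instead.

(*Step 2: Debiasing and truncation*): Compute

$$\hat\psi_\tau=\frac{\mathbb P_N\,\Gamma_\tau\{W,\tilde\mu(X)\}}{\max(\mathbb P_NA,\ \kappa/2)},$$

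where

$$\Gamma_\tau(W,m)=\Psi_0(m)+\nabla\Psi_0(m)^\top(W-m)+\mathbb I\{|\phi(m)|>\tau\}\big\{\Psi_1(m)+\nabla\Psi_1(m)^\top(W-m)\big\}.$$

With $\tau=\infty$, this is the influence-function estimator of the modified Wald functional of Liu et al. (2026), on one evaluation fold. A finite $\tau$ adds the corrections in (2) wherever the estimated direct effect is large enough.

### 3.3 Risk Bounds and Asymptotic Theory

**Theorem 4.** *Suppose that Assumptions 1–7 hold with $r,\epsilon\in[0,1]$. Below, $C$ depends only on $\kappa$ and $M$.*

**(1)** *For every $k$, $E|\hat\psi_\infty-\psi|\le C(\eta+\epsilon)$. If $\beta=0$, the bound is $C\eta$.*

**(2)** *If $k\ge3$ and $\tau=(\eta/\epsilon)^{1/3}$, then*

$$E|\hat\psi_\tau-\psi|\le C\big(\eta+\epsilon^{2/3}\eta^{1/3}+\epsilon^{3/2}r^{1/2}\big).$$

**(3)** *Fix $\tau\in(0,\infty)$ and a model with $k\ge3$ and $|\phi(X)|\ge2\tau$ almost surely. If $r=o(N^{-1/4})$, then $\sqrt N(\hat\psi_\tau-\psi)$ converges in distribution to a centered normal law with variance*

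$$\mathrm{Var}\big[\Gamma_\tau\{W,\mu(X)\}-A\psi\big]\big/\Pr(A=1)^2 .$$

For $r\in[N^{-1/2},1]$, Theorems 3 and 4 together give

$$R_1\asymp R_2\asymp\eta+\epsilon,\qquad R_3\asymp R_\infty\asymp\eta+\epsilon^{2/3}\eta^{1/3}+\epsilon^{3/2}r^{1/2}.$$

At $\epsilon=0$, the common nuisance rate $N^{-1/4}$ of Liu et al. (2026) cannot be relaxed without further structure. Under their direct-effect assumption, the modified Wald estimator remains rate optimal for every $\epsilon$, although its worst-case bias does not vanish. A third moment restores consistency, and stability beyond the third moment does not improve the rate. Part (3) shows that the slow rate is a worst-case phenomenon, absent when the direct effect stays away from zero.

## 4 A Numerical Illustration

Take $q_0=0.1$, $q_1=0.5$, no covariates, no confounding, and $Y=V+{}$independent noise. The treatment has no effect, so $\psi=0$. The table gives population values, rounded to two decimals.

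| $(s_0,s_1)$ | $\delta$ | $\delta^*$ | Second term of (2) | Third term of (2) | Formula (2) |
|---|---|---|---|---|---|
| $(0,\,1)$ | 2.50 | 0 | 0 | 0 | 0 |
| $(0.05,\,0.95)$ | 2.50 | 0.33 | −1.03 | 0.70 | 0 |
| $(0.10,\,0.90)$ | 2.50 | 0.56 | −1.56 | 1.00 | 0 |
| $(0.20,\,0.80)$ | 2.50 | 0.85 | −2.02 | 1.17 | 0 |
| $(0,\,0.25)$ | 2.50 | −3.75 | 2.81 | 0.94 | 0 |

Ten percent misclassification leaves the modified Wald ratio with a bias of more than half the direct effect. In the last row, it is further from the truth than the uncorrected ratio.

## 5 Discussion

A surrogate for a valid instrument is again a valid instrument, but a surrogate for a quasi-instrument need not be a quasi-instrument. We have found how many moments of stability repair this failure, and what the repair costs in estimation error.

Several questions remain. Our constants depend on instrument strength, so weak instruments are not covered. The optimal threshold uses the bounds $r$ and $\epsilon$, and we have not studied adaptation to them. Finally, the lower-bound terms involving both $r$ and $\epsilon$ use misclassification probabilities that vary with $X$, and might shrink if these were known to be constant. The term $\epsilon^{2/3}N^{-1/6}$ would remain, since its proof uses no covariates.

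---

# Supplementary Material

## A Proof of the Identification Results

### A.1 Proof of Theorem 1

Condition on $X$ throughout, and let $m_a(U)=E(Y^{a,0}\mid U)$. By Assumptions 1 and 2, the law of $U$ given $(A=1,V=v)$ has density $h$ with respect to the law of $U$, for both values of $v$. Assumption 3 then gives

$$\psi=E\{h\,(m_1-m_0)\},\qquad E(Y\mid V=v)=Em_0+\beta v+q_v\psi .$$

By Assumption 4, $p_z=q_0+(q_1-q_0)s_z$ and $e_z=Em_0+\beta s_z+p_z\psi$. Therefore

$$\psi=\delta-\beta/(q_1-q_0).\tag{A.1}$$

Let $w_z=\Pr(V=1\mid A=1,Z=z)$. Then

$$w_z=\frac{s_zq_1}{p_z},\qquad 1-w_z=\frac{(1-s_z)q_0}{p_z},\qquad w_1-w_0=(s_1-s_0)\frac{q_0q_1}{p_0p_1}>0.\tag{A.2}$$

For $j\le\min(k,3)$,

$$E\{(Y-\beta V)^j\mid A=1,V,Z\}=E\big[h(U)\,E\{(Y^{1,0})^j\mid U\}\big],$$

which is a constant. Up to this order, $Y$ given $(A=1,Z=z)$ thus has the moments of $\xi+\beta B_z$. Here $B_z$ is Bernoulli$(w_z)$, and $\xi$ is independent of $B_z$ with a law that does not depend on $z$. In particular, $\phi=\beta(w_1-w_0)$. Combining this with (A.1), (A.2) and $p_1-p_0=(s_1-s_0)(q_1-q_0)$ proves (1).

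Next define

$$b_0=\frac{w_0}{w_1-w_0},\qquad b_1=\frac{1-w_1}{w_1-w_0},\qquad L=1+b_0+b_1,$$

$$\nu_2=b_1-b_0,\qquad \nu_3=\nu_2^2-(b_0+b_1+2b_0b_1).\tag{A.3}$$

Then $w_0=b_0/L$, $w_1=(1+b_0)/L$ and $\beta=L\phi$. By (A.2), $1/p_z=(1-w_z)/q_0+w_z/q_1$ for both $z$. The solution of these two equations is

$$1/q_0=1/p_0+2\lambda_2b_0,\qquad 1/q_1=1/p_1-2\lambda_2b_1.\tag{A.4}$$

Insert (A.4) into (1), and use $1/p_0=\lambda_1+\lambda_2$ and $1/p_1=\lambda_1-\lambda_2$. For every $k$, this gives

$$\psi-\delta^*=\frac{\phi}{2\lambda_2}\Big(\frac1{p_0p_1}-\frac1{q_0q_1}\Big)=\phi\Big(\frac{b_1}{p_0}-\frac{b_0}{p_1}+2\lambda_2b_0b_1\Big)=\phi\{\lambda_1\nu_2+\lambda_2(\nu_2^2-\nu_3)\}.\tag{A.5}$$

The variances of $LB_0$ and $LB_1$ are $b_0(1+b_1)$ and $b_1(1+b_0)$. Their third central moments are $b_0(1+b_1)(\nu_2+1)$ and $b_1(1+b_0)(\nu_2-1)$. The respective differences are $\nu_2$ and $\nu_3$. Cumulants add over independent sums, so for $k\ge3$,

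$$d_2=\phi^2\nu_2,\qquad d_3=\phi^3\nu_3.\tag{A.6}$$

Equations (A.5) and (A.6) prove part (2). ∎

### A.2 A Family of Models

In the rest of Section A and in Section B, $C$ denotes an absolute constant. The absolute constants $c_0$ and $c_1$ are chosen sufficiently small, in that order.

Let $f$ be the standard logistic density, which has mean zero and sixth moment below $1500$. We work in the Banach space of measurable functions with finite norm $\|g\|=\sup_y|g(y)|/f(y)$. Every derivative of $f$ has finite norm. Since $|f'|\le f$, the shift $S_ug=g(\cdot-u)$ has operator norm at most $e^{|u|}$.

Given $b_0,b_1,\phi\in[0,c_0]$, put

$$L=1+b_0+b_1,\quad \beta=L\phi,\quad w_0=b_0/L,\quad w_1=(1+b_0)/L,\quad G_z=(1-w_z)I+w_zS_\beta .$$

The operators $G_0$ and $S_{-\beta}G_1$ lie within $3c_0$ of the identity. By the Neumann series, each $G_z$ has an inverse that preserves integrals and has norm at most $2$. Also $\|G_0^{-1}f-f\|\le1/4$.

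**Lemma 1.** *Let $|t|\le c_0$, and let $g$ be a probability density with $\|g-f\|\le1/2$. There is a model without covariates that satisfies Assumptions 1–5 with $k=\infty$ and has the following properties.*

- *$\pi_z=1/2$, $p_0=1/3-t$ and $p_1=2/3+t$.*
- *$Y$ has density $f$ given $(A=0,Z=z)$, and density $G_zg$ given $(A=1,Z=z)$.*
- *$\Pr(V\ne Z\mid Z)\le3\max(b_0,b_1)$.*

*With $q_0,q_1$ given by (A.4), its ATT is*

$$\psi=\int y\,g(y)\,dy-\frac{(1-q_1)\beta}{q_1-q_0}.\tag{A.7}$$

*Proof.* Define $q_v$ by (A.4), and put $s_z=w_zp_z/q_1$. Then $1-s_z=(1-w_z)p_z/q_0$. For small $c_0$, the pair $(q_0,q_1)$ is close to $(1/3,2/3)$, so $s_0\le b_0$ and $1-s_1\le3b_1$. This specifies the law of $(Z,V)$. Put

$$T=\frac{(1-q_0)f-(1-q_1)S_{-\beta}f}{q_1-q_0},\qquad f_U=(1-q_0)f+q_0T,\qquad h=T/f_U .$$

Both $T$ and $f_U$ are positive densities, because $(1-q_1)e^{\beta}<1-q_0$. They satisfy

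$$f_U-q_vT=(1-q_v)S_{-\beta v}f>0,\qquad v=0,1,\tag{A.8}$$

so $q_vh\in(0,1)$.

Draw $(Z,V)$, $U\sim f_U$ and $\xi\sim g$ independently. Assign treatment with probability $q_Vh(U)$, and set

$$Y^{0,v}=U+\beta v,\qquad Y^{1,v}=\xi+\beta v .$$

By (A.8), the untreated outcome has density $f$ at both levels of $V$. Given $Z=z$, the probability of treatment is $(1-s_z)q_0+s_zq_1=p_z$, and a fraction $w_z$ of the treated have $V=1$. This yields the stated densities. They are at most $2f$, so Assumption 5 holds. Among the treated, $U$ has density $T$, whose mean is $(1-q_1)\beta/(q_1-q_0)$. This proves (A.7). ∎

The map $(b_0,b_1)\mapsto\nu=(\nu_2,\nu_3)$ in (A.3) has a smooth inverse near zero, with

$$b_0=-(\nu_2+\nu_3)/2+O(|\nu|^2),\qquad b_1=(\nu_2-\nu_3)/2+O(|\nu|^2).$$

On the convex set $\mathcal C=\{\nu:\ 2|\nu_2|\le-\nu_3\le2c_1\}$, we therefore have $0\le b_0,b_1\le|\nu_3|$.

For $\nu\in\mathcal C$, let $Q_{\phi,\nu}$ be the model of Lemma 1 with $t=0$ and $g=G_0^{-1}f$. Its outcome density is $f$ in three of the four $(A,Z)$ cells. In the cell $(1,1)$ it is

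$$F_{\phi,\nu}=G_1G_0^{-1}f\ \ge\ f/2 .$$

In this model $\delta^*=-\phi$, $\lambda_1=9/4$ and $\lambda_2=3/4$. By (A.5),

$$\psi(Q_{\phi,\nu})=\phi\{-1+\tfrac94\nu_2+\tfrac34(\nu_2^2-\nu_3)\}.\tag{A.9}$$

Given $\epsilon\in[0,1]$, put

$$\theta=c_1\epsilon,\qquad \nu^0=(0,-2\theta),\qquad \nu^\pm=(\pm\theta,-2\theta).$$

These points lie in $\mathcal C$. The corresponding models have misclassification at most $6\theta\le\epsilon$.

**Lemma 2.** *For $\phi\in[0,c_0]$,*

$$\|F_{\phi,\nu^0}-F_{\phi,0}\|\le C\theta\phi^3,\qquad \|F_{\phi,\nu^\pm}-F_{\phi,\nu^0}\|\le C\theta\phi^2,$$

$$\big\|\tfrac12(F_{\phi,\nu^+}+F_{\phi,\nu^-})-F_{\phi,\nu^0}\big\|\le C\theta^2\phi^4 .$$

*Proof.* We have $F_{\phi,\nu}=\sum_{j\ge0}\alpha_jS_{jL\phi}f$, where

$$\sum_{j\ge0}\alpha_jx^j=\frac{b_1+(1+b_0)x}{1+b_1+b_0x}.$$

By Cauchy's estimate on $|x|=4$, the coefficient $\alpha_j$ and its first two derivatives in $\nu$ are $O(4^{-j})$.

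At $x=e^{Lu}$, the fraction is the ratio of the moment generating functions of $LB_1$ and $LB_0$. By Section A.1, its logarithm is $u+\nu_2u^2/2+\nu_3u^3/6+O(u^4)$. Hence the sums $\sum_j\alpha_j(jL)^i$ for $i=0,1,2,3$ equal $1$, $1$, $1+\nu_2$ and $1+3\nu_2+\nu_3$. Taylor's formula gives

$$F_{\phi,\nu}=f-\phi f'+\frac{\phi^2}{2}(1+\nu_2)f''-\frac{\phi^3}{6}(1+3\nu_2+\nu_3)f'''+\phi^4\mathcal R,$$

$$\mathcal R(y)=\frac16\sum_j\alpha_j(jL)^4\int_0^1(1-u)^3f^{(4)}(y-ujL\phi)\,du .$$

For $i\le6$ we have $|f^{(i)}(y-ujL\phi)|\le C2^jf(y)$. So $\mathcal R$ and its first two derivatives in $\nu$ are bounded by $Cf$ on $\mathcal C$. The remaining part of the expansion is affine in $\nu$, and $\nu_3$ enters it only at order $\phi^3$. The three bounds follow. ∎

### A.3 Proof of Theorem 2

**Part (1).** We may take $\epsilon\le1$. The first model is $Q_{\phi,\nu^0}$ with $\phi=c_0$. Its ATT is $-\phi+\frac32\theta\phi$. Since $\nu_2^0=0$, the density $F_{\phi,\nu^0}$ has mean $\phi$ and the same variance as $f$.

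For the second model, use the construction of Lemma 1 with $b_0=b_1=t=0$, so that $V=Z$ and $\beta=\phi$. Change only the treated potential outcomes: draw $Y^{1,0}\sim f$ and $Y^{1,1}\sim F_{\phi,\nu^0}$ independently of everything else. This model satisfies Assumptions 1–5 with $k=2$. It has the same observed law as the first model, and its ATT is $-\phi$.

Adding $\phi-\frac34\theta\phi$ to the treated potential outcomes in both models gives the ATTs $\pm\frac34\theta\phi$.

**Part (2).** Fix a small $w>0$, and let $s\in[w,2w]$. Take $V\in\{0,1,2\}$ and $Z=\mathbb I(V>0)$, with $\Pr(Z=1)=1/2$ and $\Pr(V=2\mid Z=1)=s$. Put

$$q_0=\frac13,\qquad q_1=\frac{2(1-w)}{3(1-s)},\qquad q_2=\frac{2w}{3s},$$

$$B=(1-s)I+sS_1,\qquad G=(1-w)I+wS_1,\qquad T=(2G-B)^{-1}(2B-I)f,\qquad f_U=\frac{2f+T}{3}.$$

By the Neumann series, $\int T=1$ and $\|T-f\|=O(w)$. So $T$ and $f_U$ are densities, and $h=T/f_U$ satisfies $q_vh\in(0,1)$.

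Draw $V$, $U\sim f_U$ and $\xi\sim f$ independently, and assign treatment with probability $q_Vh(U)$. Set $Y^{0,v}=U+\mathbb I(v=2)$ and $Y^{1,v}=\xi+\mathbb I(v=2)$.

Given $Z=0$, the treated and untreated outcome subdensities are $f/3$ and $f_U-T/3=2f/3$. Given $Z=1$, they are $2Gf/3$ and $Bf_U-2GT/3=f/3$. None of these depends on $s$. However, $T$ has mean $2s-(2w-s)$, so the ATT is $2w-3s$, which does depend on $s$. ∎

## B Proof of the Minimax Lower Bound

The inequalities $R_1\ge R_2\ge R_3\ge R_\infty$ hold because the models are nested. For a model $Q$ without covariates, write $\mu(Q)=E_QW$.

We use two facts about the models of Lemma 1. First, $|\mu(Q)-\mu(Q')|$ is at most $C$ times the largest $\|\cdot\|$-distance between their outcome subdensities in the four cells. Second, because $F_{\phi,\nu}\ge f/2$, the observed laws satisfy

$$\chi^2(Q_{\phi',\nu'},Q_{\phi,\nu})\le\|F_{\phi',\nu'}-F_{\phi,\nu}\|^2.\tag{B.1}$$

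### B.1 Two Reductions

The first reduction is the familiar device of hiding a mixture in many covariate cells (Robins and Ritov, 1997; Balakrishnan et al., 2023).

**Lemma 3.** *Let $\Pi_0,\Pi_1$ be finitely supported distributions on models without covariates. Suppose that each of these models satisfies Assumptions 1–6 with order $k$, has $\Pr(A=1)=1/2$, and has $\mu(Q)$ within $r$ of one fixed vector $\mu^\circ$. Let $\bar Q_i$ and $\bar\psi_i$ be the average observed law and average ATT under $\Pi_i$. If $\chi^2(\bar Q_1,\bar Q_0)\le1/(4N)$, then*

$$R_k\ge|\bar\psi_1-\bar\psi_0|/4 .$$

*Proof.* Take $\hat\mu\equiv\mu^\circ$ and $X$ uniform. Divide the covariate space into $J$ cells of equal probability, and give each cell an independent draw from $\Pi_i$. Every resulting model lies in $\mathcal P_k(\hat\mu,r,\epsilon)$. Its ATT is the average of the cell ATTs, which differs from $\bar\psi_i$ by $O(J^{-1/2})$ in mean.

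With probability at least $1-N^2/J$, the observations fall in distinct cells. Given such covariates, the triples $(Y,A,Z)$ are independent with law $\bar Q_i$. The total variation distance between the two marginal laws of the sample is therefore

$$\mathrm{TV}\le\tfrac12(e^{1/4}-1)^{1/2}+N^2/J,$$

which is below $1/2$ for large $J$. The average risk of any estimator under the two priors is at least $\frac12|\bar\psi_1-\bar\psi_0|(1-\mathrm{TV})-O(J^{-1/2})$. Let $J\to\infty$. ∎

The second reduction absorbs a discrepancy of order $r^2$ exactly, without leaving the model $k=\infty$.

**Lemma 4.** *Put $t=c_1r$ and $Q=Q_{\phi,\nu^0}$. Let $\Pi$ be a distribution on the models $Q_{\phi,\nu}$ with $\nu\in\{0,\nu^+,\nu^-\}$. Write $\bar F$ and $\bar\psi$ for the averages of $F_{\phi,\nu}$ and of the ATT under $\Pi$. Suppose that $\|F_{\phi,\nu}-F_{\phi,\nu^0}\|\le t$ on the support of $\Pi$, and that $\|\bar F-F_{\phi,\nu^0}\|\le t^2$. Then*

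$$R_\infty\ge|\bar\psi-\psi(Q)|/4-Cr^2 .$$

*Proof.* Let $b_0,b_1,G_z$ and $g=G_0^{-1}f$ be those of $Q$. Define

$$D=G_1^{-1}(\bar F-F_{\phi,\nu^0}),\qquad g_\pm=g+\Big(\frac23\pm\frac{2}{9t}\Big)D .$$

Then $\int D=0$, $\|D\|\le2t^2$ and $\|g_\pm-g\|\le2t$. So Lemma 1 applies with $(\pm t,g_\pm)$ and the same $b_0,b_1,\phi$. Call the resulting models $Q^\pm$. Direct calculation gives

$$\tfrac12\sum_\pm(\tfrac13\mp t)\,g_\pm=\tfrac13g,\qquad \tfrac12\sum_\pm(\tfrac23\pm t)\,g_\pm=\tfrac23(g+D).$$

Applying $G_0$ and $G_1$ respectively, the average treated subdensities are $f/3$ and $2\bar F/3$. The average untreated subdensities are $2f/3$ and $f/3$. Hence the equal mixture of $Q^+$ and $Q^-$ has exactly the average observed law of $\Pi$.

All these models have mean vectors within $Ct\le r$ of $\mu(Q)$. In (A.7), the first term is linear in $g$ and the second has a bounded second derivative in $t$. The average ATT of $Q^\pm$ thus differs from $\psi(Q)$ by at most $C(\|D\|+t^2)\le Cr^2$. Apply Lemma 3. ∎

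### B.2 Proof of Theorem 3

Let $c_2>0$ be sufficiently small, given $c_0$ and $c_1$. We write $\gtrsim$ for inequality up to an absolute constant. It suffices to obtain each term separately.

***The term $N^{-1/2}$.*** Compare $Q_{0,0}$ with $Q_{\phi,0}$ for $\phi=c_2N^{-1/2}$. Their ATTs differ by $\phi$, and $\|S_\phi f-f\|\le2\phi$. Since $r\ge N^{-1/2}$, Lemma 3 and (B.1) give $R_\infty\gtrsim N^{-1/2}$.

***The term $r^2$.*** In Lemma 1, take $b_0=b_1=0$, $\phi=c_0$ and $g=f$. The observed law is affine in $t$. The ATT is $-c_0(1-3t)/(1+6t)$, whose second derivative is bounded away from zero near $t=0$. Compare $t=0$ with the equal mixture of $t=\pm c_2r$. Lemma 3 gives

$$R_\infty\gtrsim r^2.\tag{B.2}$$

***The term $\epsilon^{2/3}\eta^{1/3}$.*** Let $\zeta$ be $N^{-1/2}$ or $r^2$. If $\zeta\ge\epsilon$, then $\epsilon^{2/3}\zeta^{1/3}\le\zeta$, which is already covered.

Otherwise take $\phi=c_2(\zeta/\epsilon)^{1/3}$, and compare $Q_{\phi,\nu^0}$ with $Q_{\phi,0}$. By Lemma 2, their densities differ by at most $Cc_2^3\zeta$. By (A.9), their ATTs differ by

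$$\tfrac32\theta\phi\ \gtrsim\ \epsilon^{2/3}\zeta^{1/3}.$$

For $\zeta=N^{-1/2}$, apply Lemma 3 and (B.1). For $\zeta=r^2$, Lemma 4 gives $R_\infty+Cr^2\gtrsim\epsilon^{2/3}\zeta^{1/3}$, and (B.2) removes the term $Cr^2$.

***The term $\epsilon^{3/2}r^{1/2}$.*** If $r\ge\epsilon$, this term is at most $r^2$. Otherwise take $\phi=c_2(r/\epsilon)^{1/2}$, and let $\Pi$ put equal mass on $Q_{\phi,\nu^+}$ and $Q_{\phi,\nu^-}$. With $t=c_1r$ we have $\theta\phi^2=c_2^2t$, so Lemma 2 verifies both conditions of Lemma 4. By (A.9),

$$\bar\psi-\psi(Q_{\phi,\nu^0})=\tfrac34\theta^2\phi\ \gtrsim\ \epsilon^{3/2}r^{1/2}.$$

Lemma 4 and (B.2) give the claim.

***The term $\epsilon$ for $k=2$.*** Take the two models in the proof of Theorem 2(1), before the final shift. They have the same observed law, and their ATTs differ by $\frac32c_0c_1\epsilon$. Lemma 3 gives $R_2\gtrsim\epsilon$. ∎

## C Proof of the Risk Bounds and Asymptotic Normality

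In this section, $C$ depends only on $\kappa$ and $M$.

### C.1 Preliminary Bounds

Assumption 5 gives $p_z\ge\kappa$, $E(|W|^2\mid X)\le6M$ and $s_1-s_0\ge|p_1-p_0|\ge\kappa$. In particular, $\mu(X)\in\mathcal K$. By (A.2) and Assumption 6,

$$b_0=\frac{s_0\,p_1}{(s_1-s_0)q_0}\le\frac{\epsilon}{\kappa^2},\qquad b_1=\frac{(1-s_1)p_0}{(s_1-s_0)q_1}\le\frac{\epsilon}{\kappa^2}.$$

Thus $|\nu_2|$ and $|\nu_3|$ are at most $5\kappa^{-4}\epsilon$. For every $k$, (A.5) gives

$$|\psi(X)-\delta^*(X)|\le C\epsilon|\phi(X)|.\tag{C.1}$$

For $k\ge3$, (A.6) gives $\mu(X)\in\mathcal K_\epsilon$. In each part of Theorem 4, the true value therefore lies in the set used for projection. So $\Delta(X)=|\tilde\mu(X)-\mu(X)|$ satisfies $E\Delta^2\le4r^2$.

Write $\Psi_1=H\circ\omega$, where

$$\omega=(\ell_1,\ell_2,\phi,d_2,d_3),\qquad \ell_i=\rho\lambda_i,\qquad H=\frac{\ell_1d_2}{\phi}+\frac{\ell_2d_2^2}{\phi^3}-\frac{\ell_2d_3}{\phi^2}.$$

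The maps $\Psi_0$ and $\omega$ are rational, with denominators that do not vanish on $\mathcal K$. Near $\mathcal K$, they agree with smooth compactly supported functions. They are therefore bounded and Lipschitz on $\mathcal K$, and their first-order Taylor remainders between points $m,\tilde m\in\mathcal K$ are at most $C|m-\tilde m|^2$.

**Lemma 5.** *Let $m,\tilde m\in\mathcal K_\epsilon$, $\Delta=|m-\tilde m|$ and $u=|\phi(\tilde m)|>0$. Then $|\nabla\Psi_1(\tilde m)|\le Cu^{-2}$, and*

$$\big|\Psi_1(m)-\Psi_1(\tilde m)-\nabla\Psi_1(\tilde m)^\top(m-\tilde m)\big|\le C\big(\Delta^2/u^2+\epsilon\Delta+\epsilon^{3/2}\Delta^{1/2}\big).$$

*Proof.* Both $u$ and $\Delta$ are bounded. A tilde marks evaluation at $\tilde m$. Consider the region

$$|\ell_i|\le C,\qquad u/2\le|\phi|\le3u/2,\qquad |d_2|\le C\epsilon u^2,\qquad |d_3|\le C\epsilon u^3 .$$

Give $\ell_i,\phi,d_2,d_3$ the weights $0,1,2,3$. Then $H$ is homogeneous of weight one. On the region, a derivative with respect to variables of total weight $j$ is therefore $O(u^{1-j})$.

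This proves the gradient bound. It also shows that replacing $\nabla\omega(\tilde m)^\top(m-\tilde m)$ by $\omega-\tilde\omega$ in the chain rule costs at most $C\Delta^2/u^2$. It remains to bound

$$\mathcal E=H(\omega)-H(\tilde\omega)-\nabla H(\tilde\omega)^\top(\omega-\tilde\omega).$$

*Case 1: $|\phi-\tilde\phi|\le u/2$.* The segment from $\tilde\omega$ to $\omega$ lies in the region. Second derivatives of weight at most three contribute $O(\Delta^2/u^2)$. Those of weights five and six vanish identically. The two of weight four contribute at most

$$Cu^{-3}\big(|\phi-\tilde\phi|\,|d_3-\tilde d_3|+|d_2-\tilde d_2|^2\big)\le C\epsilon\Delta+Cu^{-3}\min(\Delta,\epsilon u^2)^2 .$$

The bound follows from $\min(\Delta,\epsilon u^2)^2\le\Delta^{1/2}(\epsilon u^2)^{3/2}$.

*Case 2: $|\phi-\tilde\phi|>u/2$.* Now $u$ and $|\phi|$ are both at most $C\Delta$. The definition of $\mathcal K_\epsilon$ gives $|d_2-\tilde d_2|+|d_3-\tilde d_3|\le C\Delta^2$. These two coordinates contribute $O(\Delta^2/u^2)$ to the linear term. The values $H(\omega)$ and $H(\tilde\omega)$, and the remaining coordinates of the linear term, are bounded. Hence $|\mathcal E|\le C(1+\Delta^2/u^2)\le C\Delta^2/u^2$. ∎

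### C.2 Proof of Theorem 4

We have $\psi=E\{\rho\,\psi(X)\}/\Pr(A=1)$, with $|\psi|\le C$ and $\Pr(A=1)\ge\kappa$. The denominator of $\hat\psi_\tau$ therefore adds at most $CN^{-1/2}$ to the risk. It suffices to compare $\mathbb P_N\Gamma_\tau$ with $E\{\rho\,\psi(X)\}$.

**Part (1).** Given $X$, the mean of $\Gamma_\infty(W,\tilde\mu)$ differs from $\Psi_0(\mu)$ by at most $C\Delta^2$. Its second moment is bounded. Together with (C.1), this gives the bound $C(\eta+\epsilon)$. If $\beta=0$, then $\phi=0$ and (C.1) contributes nothing.

**Part (2).** For $\epsilon=0$ this is part (1), so let $\epsilon>0$. By Theorem 1, $\rho\,\psi(X)=\Psi_0(\mu)+\Psi_1(\mu)$.

Where $|\phi(\tilde\mu)|>\tau$, Lemma 5 bounds the conditional bias of the added term. Elsewhere, the omitted term satisfies

$$|\Psi_1(\mu)|\le C\epsilon|\phi(\mu)|\le C\epsilon(\tau+\Delta).$$

By Jensen's inequality, the total bias is at most

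$$C\big(r^2+r^2/\tau^2+\epsilon\tau+\epsilon r+\epsilon^{3/2}r^{1/2}\big).$$

Also $|\Gamma_\tau|\le C(1+\tau^{-2})(1+|W|)$, so the standard deviation of $\mathbb P_N\Gamma_\tau$ is at most $C(1+\tau^{-2})N^{-1/2}$. Hence

$$E|\hat\psi_\tau-\psi|\le C\big(\eta+\eta/\tau^2+\epsilon\tau+\epsilon r+\epsilon^{3/2}r^{1/2}\big).$$

At $\tau=(\eta/\epsilon)^{1/3}$, both $\eta/\tau^2$ and $\epsilon\tau$ equal $\epsilon^{2/3}\eta^{1/3}$. Finally, $\epsilon r\le\epsilon^{2/3}r^{2/3}\le\epsilon^{2/3}\eta^{1/3}$.

**Part (3).** Constants may now depend on $\tau$. The function $\Psi_1$ is smooth near the compact set $\mathcal K\cap\{|\phi|\ge\tau\}$. Where $|\phi(\tilde\mu)|\le\tau$, the condition $|\phi(\mu)|\ge2\tau$ forces $\Delta\ge1/C$. So, whether or not truncation occurs, the difference

$$\Gamma_\tau(W,\tilde\mu)-\Gamma_\tau(W,\mu)$$

is at most $C\Delta(1+|W|)$ in absolute value, and its mean given $X$ is $O(\Delta^2)$. Its sample mean is thus $O_P(r^2+rN^{-1/2})=o_P(N^{-1/2})$. It follows that

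$$\sqrt N(\hat\psi_\tau-\psi)=\frac{\sqrt N\,\mathbb P_N\big[\Gamma_\tau\{W,\mu(X)\}-A\psi\big]}{\Pr(A=1)}+o_P(1).$$

The summands have mean zero and finite variance, and the central limit theorem completes the proof. ∎
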